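# The Worst-Case Directional Error of Fixed Sequence Testing Under Log-Concave Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ two-sided hypotheses are tested in a fixed order, each at level $\alpha$, until the first acceptance, and that every rejection comes with a claim of sign. Grandhi, Guo and Romano (2019) proved that the mixed directional familywise error rate (mdFWER) is at most $\alpha$ for independent statistics with monotone likelihood ratio, and at most $(n+1)\alpha/2$ under any dependence. We study location models in which the noise is only assumed to be jointly log-concave. The worst-case mdFWER over this class is, up to absolute constants, $\alpha\min\{n,\sqrt{\log(2/\alpha)}\}$. The lower bound comes from an explicit distribution on a simplex. As $\alpha\to0$, the bound $(n+1)\alpha/2$ is asymptotically attained in this class if and only if $n=o(\sqrt{\log(1/\alpha)})$. If the marginals are also symmetric, the mdFWER is at most $2\alpha-\alpha^2$ for every $n$. For $n\ge2$ its worst case then still exceeds $\alpha$, by an amount of exact order $\alpha/\log(1/\alpha)$ as $\alpha\to0$.

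## 1 Introduction

When a two-sided null hypothesis is rejected, one usually reports the sign of the effect as well. Reporting the wrong sign is a directional, or type 3, error. The mdFWER of a multiple test is the probability that it commits some error of type 1 or type 3. Control of the ordinary familywise error rate does not imply control of the mdFWER. Shaffer (1980) showed this for Holm's procedure, and also proved control for independent statistics under conditions on the marginals. Finner (1999) extended her theorem to a wide class of closed tests. Further work, mostly under independence or special forms of dependence, includes Westfall, Bretz and Tobias (2013), Guo and Romano (2015) and Heller and Solari (2024).

Hypotheses in clinical trials are often ranked before the data are seen. Testing them in turn at level $\alpha$ until one is accepted controls type 1 errors under any dependence (Maurer, Hothorn and Lehmacher, 1995). Grandhi, Guo and Romano (2019), hereafter GGR, studied the directional version. We use the numbering of their arXiv text.

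GGR proved mdFWER control under independence and monotone likelihood ratio (MLR). For arbitrary dependence they obtained the bound $(n+1)\alpha/2$, and their Remark 1 asks whether the resulting critical constant $2\alpha/(n+1)$ can be raised. Their intermediate results for general $n$ require positive dependence of the statistics after multiplication by the unknown effects. In a location model this holds for all sign patterns only if the statistics are pairwise independent, since each pair must be both positively and negatively quadrant dependent.

For a location family, MLR amounts to log-concavity of the density. In location models, the independence theorem of GGR therefore concerns log-concave product distributions. We ask how much of it survives when log-concavity is kept and the product structure is dropped. The best earlier bound that we know for this class is $(n+1)\alpha/2$. We construct examples in which the mdFWER is an arbitrarily large multiple of $\alpha$, and prove that they are the worst possible up to a constant factor.

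Throughout, $T_i=\theta_i+Z_i$, and we test
$$H_i:\theta_i=0\quad\text{against}\quad\theta_i\ne0,\qquad i=1,\dots,n.$$
The noise variable $Z_i$ has a known continuous distribution function $F_i$ with median zero. The $p$-value is $P_i=2\min\{F_i(T_i),1-F_i(T_i)\}$. The joint distribution of $Z=(Z_1,\dots,Z_n)$ is unknown. All levels and critical constants lie in $(0,1)$.

Section 2 gives the lower bound and Section 3 the matching upper bound. Section 4 treats symmetric marginals. Section 5 shows that log-concavity of the marginals alone is not enough. Section 6 gives a numerical example, Section 7 concludes, and Section 8 contains the proofs.

## 2 A Lower Bound for the mdFWER Under Log-Concavity

**Procedure 1 (Directional fixed sequence procedure).** Fix critical constants $\alpha_1,\dots,\alpha_n$ and start with $i=1$.

- If $P_i\le\alpha_i$, reject $H_i$, declare that $\theta_i$ has the sign of $T_i$, and go to the next hypothesis.
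- If $P_i>\alpha_i$, stop.

When every $\alpha_i$ equals $\alpha$, we call this the *basic procedure*.

A random vector is *log-concave* if it is an affine image of a vector with a log-concave density.

**Assumption 1 (Joint log-concavity).** The vector $Z$ is log-concave.

This covers normal noise with any correlation matrix. It also covers median-centered least squares estimates of any list of contrasts in a linear model with independent log-concave errors of known law, such as logistic, Laplace or extreme value errors.

Let $W_n(\alpha)$ be the supremum of the mdFWER of the basic procedure over all $\theta\in\mathbb R^n$ and all $Z$ satisfying Assumption 1. Then $W_1(\alpha)=\alpha$. Appending a hypothesis cannot remove an error, so $W_n(\alpha)$ is nondecreasing in $n$.

**Theorem 1.** *For all $n\ge2$ and $\alpha\in(0,1)$,*
$$W_n(\alpha)\ge\frac{(n+1)\alpha}{2}\Big\{1-4(\alpha/2)^{1/(4n^2)}\Big\}.$$

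The example is an exponentially tilted uniform distribution on a simplex, a member of the continuous categorical family of Gordon-Rodriguez, Loaiza-Ganem and Cunningham (2020). A small neighborhood of each of its $n+1$ vertices contributes nearly $\alpha/2$ to the mdFWER.

**Remark 1.** For fixed $n$, Theorem 1 shows that $2\alpha/(n+1)$ cannot be multiplied by a fixed factor greater than one and remain valid at all levels. This holds even with MLR marginals and a log-concave joint density. GGR take the null distributions to be symmetric. Our example can be put in that form by a strictly increasing transformation of each $T_i$. This preserves the $p$-values, the signs and the MLR property, though not the location structure.

## 3 The mdFWER Control Under Log-Concavity

The bound in Theorem 1 becomes empty once $n$ is of larger order than $\sqrt{\log(1/\alpha)}$. The next theorem shows that the worst case stops growing, up to constants, at the same point. Write
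$$R(\alpha)=\sqrt{\log(2/\alpha)}.$$

**Theorem 2.**

*(i) For all $n$ and $\alpha$,*
$$W_n(\alpha)\le\alpha+\frac\alpha2\log\frac{2-\alpha}{\alpha}.$$

*(ii) There is an absolute constant $C$ such that, for all $n$ and $\alpha$,*
$$\frac{\alpha}{12}\min\{n,R(\alpha)\}\le W_n(\alpha)\le C\alpha\min\{n,R(\alpha)\}.$$

*(iii) Let $\alpha\to0$ and let $n$ depend on $\alpha$. Then $W_n(\alpha)\sim(n+1)\alpha/2$ if and only if $n=o(R(\alpha))$.*

Informally, the square root arises as follows. Only a bounded number of hypotheses with comparable standardized effects can each add an error probability of order $\alpha$. To collect $k$ such contributions, the effects must spread over a geometric range of small values. A hypothesis with a small effect is passed with a correspondingly small probability. The procedure is then still running with probability about $e^{-ck^2}$, and little more error is possible once this falls to order $\alpha$.

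Theorem 2 gives the best common critical constant up to an absolute factor. It also restricts every choice of unequal constants.

**Corollary 1.**

*(i) For some absolute constant $c>0$, Procedure 1 with common constant $c\alpha/\min\{n,R(\alpha)\}$ strongly controls the mdFWER at level $\alpha$ under Assumption 1.*

*(ii) Suppose that Procedure 1 with constants $\alpha_1,\dots,\alpha_n$ strongly controls the mdFWER at level $\alpha$ for every $Z$ satisfying Assumption 1. Then, for each $k\le n$, its $k$th largest constant is at most $12\alpha/\min\{k,R(\alpha)\}$.*

## 4 The mdFWER Control Under Symmetric Marginals

The noise in Theorem 1 is skewed. This is necessary for a large inflation.

**Assumption 2 (Marginal symmetry).** Each $Z_i$ has the same distribution as $-Z_i$.

No symmetry of the joint distribution is required. Define $W_n^s(\alpha)$ like $W_n(\alpha)$, but under both Assumptions 1 and 2.

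**Theorem 3.**

*(i) For all $n$ and $\alpha$, $W_n^s(\alpha)\le2\alpha-\alpha^2$.*

*(ii) There are absolute constants $c,C,\alpha_0>0$ such that, for all $n\ge2$ and $\alpha\le\alpha_0$,*
$$\frac{c\,\alpha}{\log(1/\alpha)}\le W_n^s(\alpha)-\alpha\le\frac{C\alpha}{\log(1/\alpha)}.$$

*(iii) For every $\alpha\in(0,1)$, $W_2^s(\alpha)>\alpha$. The level is exceeded even for a log-concave density that is even in each coordinate.*

By part (i), the common constant $1-\sqrt{1-\alpha}$ strongly controls the mdFWER under Assumptions 1 and 2, however many hypotheses there are. This is the Šidák constant for two tests. By part (iii), the bivariate normal result of GGR (their Corollary 2) does not extend to symmetric log-concave noise at any level.

## 5 The Role of the Joint Distribution

Log-concavity of the marginals gives no nontrivial bound that is uniform in $n$, even when combined with a form of positive dependence.

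**Proposition 1.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, there exist $n$, $\theta>0$ and statistics $T_1,\dots,T_n$, each marginally $N(\theta,1)$, with the following properties. For each $k$ and each bounded nondecreasing $\phi$,*
$$E\{\phi(T_1,\dots,T_n)\mid T_k\ge u\}\quad\text{is nondecreasing in }u,\tag{1}$$
*and the basic procedure has mdFWER greater than $1-\varepsilon$.*

**Remark 2.** Condition (1) is Assumption 3 of GGR as printed in the arXiv text, so their Theorem 3 and Corollary 1 need a different reading of that assumption. The proof of their Lemma 5 uses conditioning on $T_k<u$. Their argument applies if the assumption is stated with that event, or with $T_k=u$.

## 6 A Numerical Example

Theorem 1 is informative only for very small $\alpha$, but the same kind of distribution gives visible inflation at $\alpha=0.05$. Let $(Y,Z_2)$ have density proportional to $e^{-y}$ on the triangle $\{y\ge0,\ |z|\le6-y\}$. Put $Z_1=\operatorname{med}(Y)-Y$ and $\theta=(0.79,0)$. With $h(s)=s-1+e^{-s}$, for $y,s\in[0,6]$,
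$$\Pr(Y>y)=\frac{e^{-y}h(6-y)}{h(6)},\qquad \Pr(|Z_2|>6-s)=\frac{h(s)}{h(6)}.$$

Since $h(0.81)/h(6)>0.05$, the event $P_2\le0.05$ forces $Y<0.81$. Since $\Pr(Y>0.02)>0.975$, the hypothesis $H_1$ is then rejected with the right sign. Since $\Pr(Y>2.87)<0.025$, it is rejected with the wrong sign whenever $Y\ge3.66$. Hence
$$\text{mdFWER}\ge0.05+\Pr(Y\ge3.66)>0.057.$$

For control at level $0.05$ and any $n$, Theorem 2(i) permits the common constant $0.0144$ under Assumption 1. Theorem 3(i) permits $0.0253$ under Assumptions 1 and 2. In comparison, $2\alpha/(n+1)$ is $0.0048$ when $n=20$.

## 7 Conclusions

In location models, replacing independence by joint log-concavity costs a factor of order $\min\{n,\sqrt{\log(2/\alpha)}\}$ in the common critical constant, and this cost cannot be avoided. With symmetric marginals the factor is at most two and tends to one as $\alpha\to0$, uniformly in $n$.

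We have not determined the best absolute constants. Our lower bounds concern the full log-concave classes, and they do not rule out exact control in smaller models.

## 8 Proofs

Put $q=\alpha/2$. We use the following facts (Prékopa, 1971, 1973; Borell, 1975).

- Log-concavity is preserved by affine maps and by conditioning on a convex set of positive probability.
- A nonconstant log-concave real variable has a log-concave density and a log-concave survival function.
- If $X$ is log-concave, $0<\lambda<1$, and $A,B,D$ are convex Borel sets with $(1-\lambda)A+\lambda B\subseteq D$, then
$$\Pr(X\in D)\ge\min\{\Pr(X\in A),\Pr(X\in B)\}.\tag{2}$$

Also, every log-concave function $G$ satisfies
$$G(x)G(1+y)\le G(1+x)G(y),\qquad x\le y.\tag{3}$$

### 8.1 The construction

**Proof of Theorem 1.** Let $\delta=q^{1/(4n^2)}$. We may assume $\delta<1/4$. Put $b=2\log(1/\delta)>2$, so that $q=e^{-2bn^2}$.

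Let $\nu$ be the uniform probability on the simplex $\{y\in[0,1]^{n+1}:\sum_jy_j=1\}$. Let $Y$ have density $e^{\beta\cdot y}/D$ with respect to $\nu$, where
$$\beta_j=bnj\quad(j<n),\qquad\beta_n=\beta_{n+1}=bn^2+\log2.$$
The normalizing constant satisfies $D\le2e^{bn^2}$.

For $0<\varepsilon\le1$, define caps at the vertices by $S_j(\varepsilon)=\{y_j\ge1-\varepsilon\}$ for $j<n$, and
$$S_n(\varepsilon)=\{y_n-y_{n+1}\ge1-\varepsilon\},\qquad S_{n+1}(\varepsilon)=\{y_{n+1}-y_n\ge1-\varepsilon\}.$$
In the nonnegative coordinates $(y_i)_{i\ne j}$, the cap is $\{\sum_{i\ne j}y_i\le\varepsilon\}$ when $j<n$. It is $\{\sum_{i<n}y_i+2y_{n+1}\le\varepsilon\}$ when $j=n$, and similarly when $j=n+1$. Writing $j'=\min(j,n)$, we obtain
$$e^{\beta_j}\nu\{S_j(\varepsilon)\}=e^{bnj'}\varepsilon^n,\tag{4}$$
$$\nu\{y_i>x\mid S_j(\varepsilon)\}=(1-x/\varepsilon)_+^n\le e^{-nx/\varepsilon},\qquad i<j',\ x\ge0.\tag{5}$$

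*Caps of probability $q$.* Let $\varepsilon_0=\delta/(bn^2)$. The range of the $\beta_j$ is at most $bn^2$, so
$$|\beta\cdot y-\beta_j|\le\delta\quad\text{on }S_j(\varepsilon_0).\tag{6}$$
Moreover, $\log(1/\varepsilon_0)=b/2+\log b+2\log n\le bn$. By (4) and (6),
$$\Pr\{Y\in S_j(\varepsilon_0)\}\ge\tfrac12e^{bn-\delta}e^{-2bn^2}\ge q.$$
Hence there is $\varepsilon_j\le\varepsilon_0$ with $\Pr\{Y\in S_j(\varepsilon_j)\}=q$. Each number $e^{bnj'}\varepsilon_j^n$ lies between $qDe^{-\delta}$ and $qDe^{\delta}$. As $n\ge2$, it follows that
$$\varepsilon_i/\varepsilon_j\ge e^{-\delta}\delta^{-2(j'-i)},\qquad i<j'.\tag{7}$$

*The testing problem.* For $i<n$, let $Z_i=\operatorname{med}(Y_i)-Y_i$ and $\theta_i=\delta\varepsilon_i/n$. Let $Z_n=Y_n-Y_{n+1}$, which is symmetric, and $\theta_n=0$. Assumption 1 holds.

Let $i<n$. Since $Y_i\ge0$, the upper critical value for $T_i$ is at most $\operatorname{med}(Y_i)$. Thus $T_i$ is significant with the right sign whenever $Y_i\le\theta_i$. It is significant with the wrong sign when $Y\in S_i(\varepsilon_i-\theta_i)$. Finally, $T_n$ is significant on $S_n(\varepsilon_n)\cup S_{n+1}(\varepsilon_{n+1})$. An error therefore occurs on each of the sets
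$$A_j=S_j\big((1-\delta/n)\varepsilon_j\big)\cap\{y_i\le\theta_i\text{ for all }i<j'\},\qquad j=1,\dots,n+1.$$
These sets are disjoint, because $y_j>1/2$ on $A_j$.

By (4) and (6), the cap in the definition of $A_j$ has probability at least
$$qe^{-2\delta}(1-\delta/n)^n\ge q(1-3\delta).$$
By (5)–(7) and $e^{-x}\le1/(ex)$, the constraints $y_i\le\theta_i$ remove at most
$$qe^{2\delta}\sum_{i<j'}e^{-\delta\varepsilon_i/\varepsilon_j}\le qe^{3\delta-1}\sum_{d\ge1}\delta^{2d-1}\le q\delta.$$
So the mdFWER is at least $(n+1)q(1-4\delta)$. ∎

### 8.2 The upper bound

Assume that $Z$ is log-concave. Hypotheses after the first true null are reached only after an error, so we discard them.

Let $c_j^-=F_j^{-1}(q)$ and $c_j^+=F_j^{-1}(1-q)$. Put
$$t_j=\frac{|\theta_j|}{c_j^+-c_j^-},\qquad X_j=\begin{cases}(c_j^+-Z_j)/(c_j^+-c_j^-),&\theta_j\ge0,\\ (Z_j-c_j^-)/(c_j^+-c_j^-),&\theta_j<0.\end{cases}$$
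A false null that is reached is rejected with the right sign when $X_j\le t_j$, and with the wrong sign when $X_j\ge1+t_j$. If the last remaining hypothesis $H_j$ is true, append $X_{j+1}=1-X_j$ and $t_{j+1}=0$. Its two rejection tails are then counted in two steps.

This gives a log-concave vector $(X_1,\dots,X_N)$, with $N\le n+1$ and $\Pr(X_j\le0)=\Pr(X_j\ge1)=q$. Define
$$K_j=\{X_i\le t_i\text{ for all }i\le j\},\qquad E_j=K_{j-1}\cap\{X_j\ge1+t_j\}.$$
We identify these events with convex subsets of $\mathbb R^N$. Let $m_j=\Pr(K_j)$, $m_0=1$, $d_j=m_{j-1}-m_j$ and $\pi_j=\Pr(E_j)$. The $E_j$ are disjoint, and
$$\text{mdFWER}=\sum_{j=1}^N\pi_j,\qquad\pi_j\le\min(q,d_j),\qquad\sum_{j>i}\pi_j\le m_i.\tag{8}$$
In particular $W_n(\alpha)\le(n+1)q$, which is the bound of GGR.

The function $G_j(x)=\Pr(K_{j-1},X_j>x)$ is log-concave, and
$$G_j(0)\ge m_{j-1}-q,\qquad G_j(t_j)=d_j,\qquad G_j(1)\le q,\qquad G_j(1+t_j)=\pi_j.$$
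Thus (3) gives
$$(m_{j-1}-q)\pi_j\le qd_j.\tag{9}$$
This comparison of tail ratios adapts Lemmas 3 and 5 of GGR. It is also the idea behind the uniformly valid $p$-values of Zhao, Small and Su (2019).

Let $J$ be the first index with $m_J\le2q$, or $J=N+1$ if there is none. By (8), $\sum_{j\ge J}\pi_j\le3q$. For $j<J$ define
$$L=\log\frac{1-q}{q},\qquad\ell_j=\log\frac{1-q}{m_j-q},\qquad\kappa_j=\ell_j-\ell_{j-1},\qquad k_j=\frac{d_j}{m_{j-1}-q}=1-e^{-\kappa_j}.$$
Then $0=\ell_0\le\dots\le\ell_{J-1}<L$, and $k_j\le\min(1,\kappa_j)$.

Let $\mathcal J=\{1\le j<J:\pi_j>0\}$. For $j\in\mathcal J$ write
$$\pi_j=qe^{-u_j},\qquad v_j=Lt_j,\qquad\lambda_j=t_j/(1+t_j).$$

**Lemma 1.** *For $j\in\mathcal J$, we have $0<v_j\le u_j$ and*
$$k_je^{u_j}\ge\exp\{(1-\lambda_j)(u_j-v_j)+\lambda_j\ell_{j-1}\}.\tag{10}$$
*If also $u_j\le L$, then*
$$e^{-\kappa_j}\le2v_j.\tag{11}$$

**Proof.** If $t_j=0$, then $m_j\le q$, which is impossible for $j<J$. The logarithm of the survival function of $X_j$ is concave and falls by $L$ on $[0,1]$. It therefore falls by at least $Lt_j$ on $[1,1+t_j]$. This proves $0<v_j\le u_j$.

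Next, $G_j(t_j)\ge G_j(0)^{1-\lambda_j}G_j(1+t_j)^{\lambda_j}$ gives
$$k_j\ge\exp\{-\lambda_j(u_j+L-\ell_{j-1})\}.$$
This is (10), since $\lambda_jL=(1-\lambda_j)v_j$. It also gives $1-k_j\le\lambda_j(u_j+L)$, which implies (11). ∎

The next lemma limits the number of hypotheses that have similar effects and contribute substantial error.

**Lemma 2.** *For $a,s>0$, the set*
$$I=\{j\in\mathcal J:u_j\le a,\ s\le v_j\le s(1+1/a)\}$$
*has at most $9e^a$ elements.*

**Proof.** For $j\in I$ let $B_j=\{X_j\ge1-t_j/a\}$. The logarithm of the survival function of $X_j$ falls by at most $a$ on $[1,1+t_j]$. By concavity it falls by at most $1$ on $[1-t_j/a,1]$. Hence $\Pr(B_j)\le eq$.

Let $i<j$ belong to $I$. Take $x\in E_j$ with $x_i>0$ and $y\in E_i$ with $y_j>0$, and put $z=(1-\lambda_i)x+\lambda_iy$. Both $x$ and $y$ lie in $K_{i-1}$, so $z$ does too. Further,
$$z_i>\lambda_i(1+t_i)=t_i,\qquad z_j\ge\frac{1+t_j}{1+t_i}\ge1-\frac{t_j}{a},$$
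where the last step uses $t_i-t_j\le t_j/a$. So $z$ lies in the convex set $(K_{i-1}\setminus K_i)\cap B_j$.

Put $r_{ij}=\Pr(E_j,X_i\le0)$. By (2),
$$\Pr\{(K_{i-1}\setminus K_i)\cap B_j\}\ge qe^{-a}-r_{ij}-r_{ji}.$$
The sets $K_{i-1}\setminus K_i$ are disjoint, and $\sum_jr_{ij}\le q$ for each $i$. Summing over all pairs $i<j$ in $I$ gives
$$|I|\,eq\ge\binom{|I|}{2}qe^{-a}-|I|\,q.$$
Thus $|I|\le1+2(1+e)e^a\le9e^a$. ∎

Let $a\ge1$ be an integer and $0<s\le s'$. The interval $[s,s']$ is covered by at most $1+2a\log(s'/s)$ intervals whose endpoints have ratio $1+1/a$. Since $9e<25$, Lemma 2 gives
$$\sum_{j\in\mathcal J:\ a-1\le u_j<a,\ s\le v_j\le s'}e^{-u_j}\le25\{1+2a\log(s'/s)\}.\tag{12}$$

**Proof of Theorem 2(i).** By (9), $\pi_j\le qk_j\le q\kappa_j$ for $j<J$. These steps contribute at most $q\ell_{J-1}$, which suffices if $J=N+1$.

Otherwise put $M=m_{J-1}-q>q$. By (8), (9) and $m_J\le2q$,
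$$\sum_{j\ge J}\pi_j\le\pi_J+m_J\le2q+(m_J-q)\Big(1-\frac qM\Big)\le2q+q\log\frac Mq.$$
As $\log(M/q)=L-\ell_{J-1}$, the total is at most $q(2+L)$. ∎

**Proof of Theorem 2(ii).** *Lower bound.* Let $k=\min\{n,\lfloor R(\alpha)/3\rfloor\}$. If $k\le1$, then $\min\{n,R(\alpha)\}<6$, and $W_n(\alpha)\ge\alpha$ suffices. If $k\ge2$, then $q^{1/(4k^2)}\le e^{-9/4}<1/8$. Theorem 1 gives $W_n(\alpha)\ge(k+1)\alpha/4$, which again suffices.

*Upper bound.* The bound $(n+1)q$ is already known, and part (i) handles any bounded range of $L$. Since $L\le R(\alpha)^2$, it remains to show for large $L$ that
$$\sum_{j\in\mathcal J}e^{-u_j}=O(\sqrt L),$$
with an absolute implied constant.

By (10), $e^{-u_j}\le k_j$. The intervals $[\ell_{j-1},\ell_{j-1}+k_j)$ are disjoint and have length at most one. We first remove three groups of indices.

1. Those with $\ell_{j-1}\le\sqrt L$ contribute at most $\sqrt L+1$.
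2. Those with $e^{-u_j}\le\kappa_j/\sqrt L$ contribute at most $\sqrt L$.
3. Those with $\ell_{j-1}>\sqrt L$ and $e^{-u_j}\le Lk_j/\ell_{j-1}^2$ contribute at most $4L\int_{\sqrt L}^\infty x^{-2}\,dx=4\sqrt L$.

Consider an index in none of these groups. Drop its subscript and write $\ell=\ell_{j-1}$. From (10), $\ell<L$ and $x^2e^{-x}\le1$ for $x\ge0$, we get
$$1\le e^{(1-\lambda)(u-v)}\le\frac{\ell^2e^{-\lambda\ell}}{L}\le\min\Big\{L,\frac1{\lambda^2L}\Big\}.$$
Thus $\lambda\le L^{-1/2}\le1/2$, and so $v\le2\lambda L$. It follows that
$$v\le2\sqrt L,\qquad u-v\le\min\{2\log L,\ 4\log(2\sqrt L/v)\}.\tag{13}$$
Let $a=\lfloor u\rfloor+1$, so that $v<a$.

*Case I: $a\le6\log L$.* Here $u\le L$. The index is not in group 2, so (11) gives
$$v\ge\tfrac12\exp(-\sqrt L\,e^{1-a}).$$
By (12), all indices in this case contribute at most
$$25\sum_{a\le6\log L}\{1+2a\log(2a)+2ae^{1-a}\sqrt L\}=O(\sqrt L).$$

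*Case II: $a>6\log L$.* By (13), $v\ge a-1-2\log L\ge a/2$. Using (13) again,
$$a\le4\sqrt L,\qquad a-v\le h_a:=1+4\log(4\sqrt L/a).$$
Hence $\log(a/v)\le(a-v)/v\le2h_a/a$. By (12), all indices in this case contribute at most
$$25\sum_{a\le4\sqrt L}(1+4h_a)=O(\sqrt L),$$
because $\sum_{1\le a\le x}\log(x/a)\le x$. ∎

**Proof of Theorem 2(iii).** Sufficiency follows from Theorem 1 and $W_1(\alpha)=\alpha$.

For necessity, note that $L\sim R(\alpha)^2$, and suppose that $n\ge\varepsilon\sqrt L$ along a sequence of levels tending to zero. Fix $\eta\in(0,1/2]$ with $30/\log(1/\eta)\le\varepsilon^2/4$. Let $h$ be the number of $j\in\mathcal J$ with $u_j\le\eta$.

These indices have $v_j\le1/2$. By Lemma 2 with $a=\eta$, any interval $[s,s/\eta]$ contains at most 15 of their values $v_j$. The $i$th largest value therefore satisfies $2v\le\eta^{\lfloor(i-1)/15\rfloor}$. For $L\ge1$, (11) gives
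$$L\ge\sum_{j<J}\kappa_j\ge\log(1/\eta)\sum_{i=1}^h\Big\lfloor\frac{i-1}{15}\Big\rfloor\ge\log(1/\eta)\frac{(h-15)_+^2}{30}.$$
So $h\le15+n/2$, and
$$\text{mdFWER}/q\le3+(n+1)e^{-\eta}+(1-e^{-\eta})(15+n/2).$$
Along the sequence, the upper limit of $W_n(\alpha)/\{(n+1)q\}$ is at most $(1+e^{-\eta})/2<1$. ∎

**Proof of Corollary 1.** (i) Let $a=c\alpha/\min\{n,R(\alpha)\}$ with $c\le1/2$. Since $R(\alpha)^2\ge\log2$,
$$R(a)^2\le R(\alpha)^2+\log R(\alpha)+\log(1/c)\le\{2+2\log(1/c)\}R(\alpha)^2.$$
Theorem 2(ii) gives $W_n(a)\le Cc\{2+2\log(1/c)\}^{1/2}\alpha$. This is at most $\alpha$ for small $c$.

(ii) Let $a$ be the $k$th largest constant. Place any $k$-dimensional log-concave model at $k$ positions where $\alpha_i\ge a$. At the other positions use independent uniform noise on $[-1,1]$ and $\theta_i=2$. Those hypotheses are rejected correctly whenever they are reached.

Raising a critical constant retains every rejection and its sign. Hence $a\le W_k(a)\le\alpha$. Now apply Theorem 2(ii) and $R(a)\ge R(\alpha)$. ∎

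### 8.3 Symmetric marginals

We keep the notation of Section 8.2 and add Assumption 2. Put $\Lambda=\log(1/\alpha)$, $Q_j(x)=m_{j-1}-G_j(x)$, and
$$\psi_j=\sup_{x\in\mathbb R}Q_j(x)G_j(1+x).$$

**Lemma 3.** *We have $\psi_j\le q^2$, and $\psi_j\le w^2m_{j-1}^2+2q^2e^{-2\Lambda w}$ for every $w\in[0,1]$.*

**Proof.** The variable $X_j$ is symmetric about $1/2$. Its survival function $\bar F$ is log-concave, with $\bar F(1/2)=1/2$ and $\bar F(1)=q$. So, for real $x$ and $w\ge0$,
$$Q_j(x)G_j(1+x+w)\le\bar F(1-x)\bar F(1+x+w)\le\bar F(1+w/2)^2\le q^2e^{-2\Lambda w}.\tag{14}$$
Taking $w=0$ proves the first claim.

Let $g$ be the log-concave density of $X_j$ restricted to $K_{j-1}$, with total mass $m_{j-1}$. Let $I_-$ and $I_+$ be its integrals over $[x-w,x]$ and $[1+x,1+x+w]$. Two uses of (14) give
$$Q_j(x)G_j(1+x)\le I_-I_++2q^2e^{-2\Lambda w}.$$

Suppose $I_-I_+>0$. Then $g(x)$ and $g(1+x)$ are positive. Put $s=\log\{g(1+x)/g(x)\}$. By log-concavity, $g(x+y)\ge g(x)e^{sy}$ for $y\in[0,1]$, and the reverse inequality holds outside $[0,1]$. The function $\sigma(z)=\sinh(z/2)/(z/2)$, with $\sigma(0)=1$, increases with $|z|$. Therefore
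$$I_-I_+\le w^2g(x)^2e^s\sigma(sw)^2\le w^2\Big\{g(x)\int_0^1e^{sy}\,dy\Big\}^2\le w^2m_{j-1}^2.\qquad∎$$

**Lemma 4.** *Suppose $m_j>0$. Then $\pi_j\le\psi_j/m_j$. If $m_j\ge m_{j-1}/2$, then also $\pi_j\le4\psi_jd_j/m_{j-1}^2$. In all cases,*
$$\pi_j\le4\psi_j\Big(\frac1{m_j}-\frac1{m_{j-1}}\Big).\tag{15}$$

**Proof.** The first bound follows from $m_j\pi_j=Q_j(t_j)G_j(1+t_j)$.

If $m_j\ge m_{j-1}/2$, choose $x\le t_j$ with $Q_j(x)=G_j(x)=m_{j-1}/2$. By (3),
$$\pi_j\le d_jG_j(1+x)/G_j(x)\le4\psi_jd_j/m_{j-1}^2.$$
This implies (15). If $m_j<m_{j-1}/2$, the first bound implies (15). ∎

**Proof of Theorem 3(i).** Let $\Gamma(x)=x$ for $x\le2$, and $\Gamma(x)=4-4/x$ for $x\ge2$. This function is concave. With $x=m_{j-1}/q$ and $y=m_j/q$, we claim that
$$\pi_j/q\le\Gamma(x)-\Gamma(y).$$

If $x\le2$, this is $\pi_j\le d_j$. If $x>2$ and $y\ge x/2$, Lemmas 3 and 4 give $\pi_j/q\le\Gamma'(x)(x-y)$, and concavity applies.

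If $x>2$ and $y<x/2$, then $\pi_j/q\le\min(1,1/y)$. The function $\Gamma(y)+\min(1,1/y)$ is increasing, so it is at most
$$\Gamma(x/2)+2/x=\Gamma(x/2)+\Gamma'(x)\,x/2\le\Gamma(x).$$

Summing the claim over $j$ gives $\text{mdFWER}\le q\Gamma(1/q)=2\alpha-\alpha^2$. ∎

**Proof of Theorem 3(ii).** *Upper bound.* Fix $i$ and $w\in[0,1]$, and let $\rho=2(wm_i+\sqrt2\,qe^{-\Lambda w})$. By Lemma 3, $4\psi_j\le\rho^2$ for all $j>i$.

By (15), the steps $j>i$ with $m_j\ge\rho$ contribute at most $\rho$. The first step $j>i$ with $m_j<\rho$ contributes at most $q$, and all later steps together contribute at most $\rho$. Hence
$$\sum_{j>i}\pi_j\le q+4wm_i+6qe^{-\Lambda w}.\tag{16}$$

Now let $\Lambda\ge3$, and let $i$ be the first index with $m_i\le q\Lambda/60$. By (15), the earlier steps contribute at most $240q/\Lambda$. If there is no such $i$, this bounds the whole mdFWER. Otherwise put $y=m_i/q$. By (8), (16) and Lemmas 3 and 4,
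$$\frac1q\sum_{j\ge i}\pi_j\le\min(1,1/y)+\min\{y,\ 1+4wy+6e^{-\Lambda w}\}.$$

- If $y\le1$, the right side is at most 2.
- If $2\le y\le\Lambda/60$, take $w=3/\Lambda$. The right side is at most $1.7+6e^{-3}<2$.
- If $1<y<2$, take $w=(\log\Lambda)/\Lambda$ and put $\varepsilon=(8\log\Lambda+6)/\Lambda$. The right side is at most $1/y+\min(y,1+\varepsilon)\le2+\varepsilon^2$.

Since $\varepsilon^2=o(1/\Lambda)$, the mdFWER is at most $\alpha\{1+O(1/\Lambda)\}$, uniformly in $n$.

*Lower bound.* It suffices to take $n=2$. Let $p=\log_2(1/\alpha)\ge5$. Let $Y$ have density $\frac p2(1-|y|)^{p-1}$ on $(-1,1)$, and let $U$ be independent of $Y$ and uniform on $[-1,1]$. Put
$$Z_1=-Y,\qquad Z_2=(1-Y)U.$$
Both variables are symmetric. The pair $(Y,Z_2)$ is supported on the triangle $\{|z|<1-y<2\}$. There its log density is, up to a constant,
$$(p-2)\log(1-|y|)+\min\Big\{0,\log\frac{1+y}{1-y}\Big\}.$$
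Both terms are concave, so Assumption 1 holds. The critical values for $T_1$ are $\pm1/2$.

Let $s=\frac12\{8(p+1)\}^{1/(p+1)}\in(1/2,1)$, and take $\theta=(s-1/2,0)$. Then
$$\Pr(|Z_2|\ge2-s)=E\,\frac{(s-1-Y)_+}{1-Y}\ge\frac{s^{p+1}}{4(p+1)}=\alpha.$$
So $P_2\le\alpha$ forces $|Z_2|\ge2-s$, and hence $Y\le s-1$. In that case $T_1\ge1/2$, and $H_1$ is rejected correctly. A wrong sign is declared for $\theta_1$ when $Y\ge s$. Therefore
$$\text{mdFWER}=\alpha+\tfrac12(1-s)^p=\alpha\{1+\tfrac12(2-2s)^p\}.$$
As $p\to\infty$,
$$2-2s=1-\frac{\log\{8(p+1)\}}{p+1}+O\Big(\frac{\log^2p}{p^2}\Big).$$
Thus $(2-2s)^p\sim1/(8p)$, which proves the lower bound. ∎

**Proof of Theorem 3(iii).** Fix $\alpha$. Take $Y$ and $U$ as above, now with $p\ge2$ free. Put $Z_1=-Y$ and $Z_2=(1-|Y|)U$. The joint density is proportional to $(1-|z_1|)^{p-2}$ on $\{|z_1|+|z_2|<1\}$. It is log-concave and even in each coordinate.

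As $p\to\infty$, we have $c_1^+\to0$ and $c_2^+\to1-\alpha$. Take $\theta=(c_1^++1-c_2^+,0)$. The event $P_2\le\alpha$ forces $|Y|\le1-c_2^+$, and hence $T_1\ge c_1^+$. Therefore
$$\text{mdFWER}=\alpha+\Pr(Y\ge2c_1^++1-c_2^+).$$
The threshold tends to $\alpha<1$, so the last probability is positive for large $p$. ∎

### 8.4 Normal marginals

**Proof of Proposition 1.** We use a common minimum, as in Marshall and Olkin (1967). Let $c=\Phi^{-1}(1-q)$, and let $\xi_1,\dots,\xi_n$ be independent $N(\theta,1)$ variables. Set $V_i=\xi_i$ if $\xi_i\le-c$, and $V_i=+\infty$ otherwise. Independently, let $V_0$ have the $N(\theta,1)$ distribution conditioned to exceed $-c$. Then $T_i=\min(V_0,V_i)$ is $N(\theta,1)$.

Conditioning on $T_k\ge u$ conditions $V_0$ and $V_k$ separately to be at least $u$. The variables $V_0,\dots,V_n$ remain independent, and each is stochastically nondecreasing in $u$. Since $T$ is a nondecreasing function of them, (1) holds.

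If $V_0\ge c$, every hypothesis is rejected, and a wrong sign is declared whenever some $\xi_i\le-c$. Hence
$$\text{mdFWER}\ge\Phi(\theta-c)\{1-\Phi(\theta+c)^n\}.$$
Choose first $\theta$ and then $n$ large. ∎
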